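# Exact coderivatives and a first-order characterization of the robust Aubin property in parametric vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite-dimensional parametric vector optimization problem near an efficient value that is attained at exactly one feasible point. Xue's coderivative formula and Aubin criterion for the efficient point map rest on a condition that makes the constraint map locally single-valued. We replace it by a first-order condition on the multipliers in the boundary of the dual cone. Assume that the objective is continuous and strictly differentiable at the reference point, and that the constraint map is closed, locally bounded and has the Aubin property. Then the new condition gives the Aubin property of the efficient point map and an exact formula for its coderivative at every dual vector.

Assume also that the ordering cone is solid and the feasible sets are uniformly nearly convex. Then the condition is necessary and sufficient for the Aubin property to survive all flat $C^1$ perturbations of the objective that depend on one extra parameter. Imposed on all nonzero multipliers, it characterizes the same property of the efficient solution map. In that case both coderivatives are determined by the constraints and the derivative of the objective.

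**MSC:** 49K40; 90C29; 49J53

**Keywords:** Parametric vector optimization; Efficient point map; Efficient solution map; Coderivative; Aubin property

## 1 Introduction

Let $K\subset\mathbb R^s$ be a pointed closed convex cone with positive polar $K^*$, and write $y'\preceq y$ if $y-y'\in K$. Given $f:\mathbb R^m\times\mathbb R^n\to\mathbb R^s$ and $C:\mathbb R^m\rightrightarrows\mathbb R^n$, we study the problems
$$\operatorname{Min}_K\{f(p,x)\mid x\in C(p)\},\tag{1}$$
where $p$ is a parameter and $\operatorname{Min}_K$ selects the $\preceq$-minimal elements of a set. Put $F(p)=f(p,C(p))$ and $E(p)=F(p)+K$. The efficient point map and the efficient solution map are
$$\mathcal F(p)=\operatorname{Min}_KF(p),\qquad S(p)=\{x\in C(p)\mid f(p,x)\in\mathcal F(p)\}.\tag{2}$$
We ask when first-order information at a single point guarantees the Aubin property of these maps, and what their coderivatives then are.

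In primal spaces, Bednarczuk [3] obtained Lipschitz and Hölder estimates for $\mathcal F$ from rates of containment. Luc, Soleimani-damaneh and Zamani [15] introduced uniform efficiency and used it to differentiate $\mathcal F$; Bao and Cao [2] recently continued this work to second order. These hypotheses concern whole families of efficient sets. Sufficient conditions for the Aubin property of $S$ in convex semi-infinite problems appear in [9].

In dual spaces, coderivatives of $\mathcal F$ were studied in [13] for generalized order optimality and in [7, 8, 19] for dual vectors in $\operatorname{int}K^*$. The latter restriction excludes the vector $0$, which decides the Aubin property. Linear problems are treated in [6], and applications to bilevel programming in [12, 14].

Xue [18, Theorem 3.1] removed the restriction on the dual vector. He assumed that $C$ is locally compact, that $\bar y\in\mathcal F(\bar p)$ is attained only at $\bar x$, and that the paratingent derivative satisfies
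$$D_*C(\bar p,\bar x)(0)=\{0\}.\tag{3}$$
For strictly differentiable $f$, with $A=\nabla_xf(\bar p,\bar x)$ and $B=\nabla_pf(\bar p,\bar x)$, his estimate is
$$D^*\mathcal F(\bar p,\bar y)(y^*)\subset B^Ty^*+D^*C(\bar p,\bar x)(A^Ty^*)\qquad(y^*\in\mathbb R^s).\tag{4}$$
He obtained equality under a regularity or surjectivity assumption, and the Aubin property when $C$ is also locally continuous. However, (3) allows at most one feasible point near $\bar x$ for each $p$, so locally nothing is being optimized. Nor can (3) simply be dropped. Examples 3.2 and 4.1 show that the Aubin property of $C$ and domination do not suffice, contrary to Theorem 4.1 in the January 2022 preprint version of [14].

We find the weakest first-order replacement for (3), in the following sense. Call the Aubin property *robust* if it survives the addition to $f$ of any $C^1$ term $h(\tau,x)$ that vanishes together with its derivative at $\tau=0$. Under assumptions (A0) and (A1) of Sect. 2, which include uniqueness of $\bar x$ and the Aubin property of $C$, we prove the following.

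1. A condition (N) on the multipliers in $\operatorname{bd}K^*$ implies the robust Aubin property of $\mathcal F$ and an exact coderivative formula for every $y^*$ (Theorem 3.1(i)).
2. Under the further assumption (A2), condition (N) is also necessary for the robust Aubin property (Theorem 3.1(ii)). For solid $K$, assumption (A2) covers convex feasible sets and smooth systems satisfying Robinson's constraint qualification.
3. Under (A2), the same condition on all nonzero multipliers characterizes the robust Aubin property of $S$. Then (4) becomes an equality once $C$ is replaced by an explicit submap (Theorem 4.1).

We also show that under (3) the inclusion (4) is always an equality. We know of no earlier point-based condition that is necessary and sufficient for the robust Aubin property of $\mathcal F$ or $S$ in this nonconvex setting. Necessity refers to the robust property only: an individual problem can have the Aubin property without (N).

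Section 2 collects definitions and assumptions. Section 3 treats $\mathcal F$, and Sect. 4 treats $S$. Both specialize the results to inequality constraints and give examples.

## 2 Definitions and preliminary results

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $\iota_\Omega$ is the indicator function of $\Omega$. Since $K$ is pointed, we can fix $\ell\in\mathbb R^s$ with $\langle\ell,c\rangle\ge\|c\|$ for all $c\in K$. We write $z=(p,x)$ and $w=(p,y)$.

**Definition 2.1.** A vector $v$ is an $\varepsilon$-normal to $\Omega$ at $a\in\Omega$ if
$$\limsup_{\Omega\ni a'\to a}\frac{\langle v,a'-a\rangle}{\|a'-a\|}\le\varepsilon .$$
The $0$-normals are the Fréchet normals. Their limits as the base point tends to $a$ form the normal cone $N(a,\Omega)$. The corresponding limiting subdifferential is denoted by $\partial$. For a set-valued map $T$,
$$D^*T(a,b)(b^*)=\{a^*\mid(a^*,-b^*)\in N((a,b),\operatorname{gph}T)\}.$$
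The map $T$ has the Aubin property at $(\bar a,\bar b)$ if $T(a)\cap V\subset T(a')+L\|a-a'\|\mathbb B$ for some $L$, some neighborhood $V$ of $\bar b$, and all $a,a'$ near $\bar a$.

We use the following facts from [16, 17].

- For a locally closed set, $v\in N(a,\Omega)$ if and only if $v$ is an $\varepsilon_k$-normal at $a_k$ for some $a_k\to a$ in $\Omega$ and $\varepsilon_k\downarrow0$. The analogous statement holds for subgradients of lower semicontinuous functions.
- If $\varphi$ is Lipschitz near $a$ and $\Omega$ is locally closed, then $\partial(\varphi+\iota_\Omega)(a)\subset\partial\varphi(a)+N(a,\Omega)$ and $\partial\varphi(a)\subset-\operatorname{co}\partial(-\varphi)(a)$.
- A map with locally closed graph has the Aubin property at a point if and only if its coderivative there maps $0$ to $\{0\}$. This is the Mordukhovich criterion [17, Theorem 9.40].

Fix $\bar z=(\bar p,\bar x)$, $\bar y=f(\bar z)$ and $\bar w=(\bar p,\bar y)$. Our assumptions are as follows.

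**(A0)** The map $f$ is continuous, and Lipschitz near $\bar z$. The map $C$ has closed graph and is bounded on a neighborhood of $\bar p$. Moreover, $\bar y\in\mathcal F(\bar p)$ and $\{x\in C(\bar p)\mid f(\bar p,x)=\bar y\}=\{\bar x\}$.

**(A1)** The map $f$ is strictly differentiable at $\bar z$, and $C$ has the Aubin property at $\bar z$.

**(A2)** The cone $K$ has nonempty interior, and the sets $C(p)$ are *uniformly nearly convex* at $\bar z$. That is, for each $\varepsilon>0$ there is an open neighborhood $U$ of $\bar z$ such that
$$\operatorname{dist}\big((1-\theta)x+\theta x',C(p)\big)\le\varepsilon\theta\|x-x'\|\tag{5}$$
whenever $(p,x),(p,x')\in U\cap\operatorname{gph}C$ and $\theta\in[0,1]$.

Assumption (A0) is the setting of [18], with closedness and continuity made explicit. Property (5) is a uniform version of subsmoothness [1]. Letting $\theta\downarrow0$ in (5), and then taking limits of Fréchet normals, gives for the same points
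$$\langle v,x'-x\rangle\le\varepsilon\|v\|\,\|x'-x\|\qquad\text{for all }v\in N(x,C(p)).\tag{6}$$

**Remark 2.1.** Property (5) is trivial for convex-valued $C$. Suppose instead that near $\bar z$ the constraint is $g(p,x)\in D$, with $g\in C^1$, $D$ closed and convex, and Robinson's constraint qualification in $x$. Then $\operatorname{dist}(x,C(p))\le L\operatorname{dist}(g(p,x),D)$ near $\bar z$ [4, Theorem 2.87]. This gives the Aubin property of $C$. It also gives (5), because
$$g(p,(1-\theta)x+\theta x')-(1-\theta)g(p,x)-\theta g(p,x')=o(\theta\|x-x'\|)$$
uniformly as both points tend to $\bar z$.

**Definition 2.2.** For $v\in\mathbb R^n$, let $P(v)$ consist of all $u$ with $\langle v,u\rangle=0$ for which there are $p_k\to\bar p$, $t_k\to0^+$, points $x_k,x_k'\in C(p_k)$ tending to $\bar x$, and $v_k\in N(x_k,C(p_k))$ such that
$$v_k\to v,\qquad (x_k'-x_k)/t_k\to u.$$
For $\lambda\in K^*\setminus\{0\}$ consider the implication
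$$u\in P(-A^T\lambda),\quad Au\in K\cup(-K)\quad\Longrightarrow\quad u=0.\tag{7}$$
Condition **(N)** requires (7) for all nonzero $\lambda\in\operatorname{bd}K^*$. Condition **(N⁺)** requires it for all nonzero $\lambda\in K^*$.

The set $P(v)$ is empty unless $v$ is a limit of normals, so (7) tests only limiting Lagrange multipliers. Since $P(v)\subset D_*C(\bar z)(0)$, we have (3) $\Rightarrow$ (N⁺) $\Rightarrow$ (N).

**Definition 2.3.** A *flat perturbation* is a map $h\in C^1(\mathbb R\times\mathbb R^n,\mathbb R^s)$ with $h(0,\cdot)=0$ and $\nabla h(0,\cdot)=0$. Let $\mathcal F_h$ and $S_h$ be the maps (2) for the objective $f(p,x)+h(\tau,x)$, the constraint $x\in C(p)$, and the parameter $(p,\tau)$. We say that $\mathcal F$ has the *robust Aubin property* if every $\mathcal F_h$ has the Aubin property at $((\bar p,0),\bar y)$. The definition for $S$ is analogous, at $((\bar p,0),\bar x)$.

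Taking $h=0$ shows that the robust property implies the ordinary one. A flat perturbation preserves (A0)–(A2), the matrix $A$, and the sets $P(v)$. It therefore preserves (N) and (N⁺).

**Lemma 2.1.** *Assume* (A0).

(i) *For $p$ near $\bar p$ and $x\in C(p)$, there is $x'\in S(p)$ with $f(p,x')\preceq f(p,x)$.*

(ii) *If $p_k\to\bar p$, $x_k\in C(p_k)$ and $\operatorname{dist}(\bar y-f(p_k,x_k),K)\to0$, then $x_k\to\bar x$.*

*Proof.* For (i), minimize $\langle\ell,f(p,\cdot)\rangle$ over the compact set of $x'\in C(p)$ with $f(p,x')\preceq f(p,x)$. This uses only continuity of the objective. In (ii), the sequence is bounded, and each cluster point $x\in C(\bar p)$ satisfies $f(\bar p,x)\preceq\bar y$. Hence $x=\bar x$. □

**Lemma 2.2.** *Let $\operatorname{int}K\ne\emptyset$, and let $x$ be locally efficient for a map $\varphi$ on a closed set $X$. If $\varphi-A$ is Lipschitz near $x$ with constant $\varepsilon\ge0$, then $\operatorname{dist}(-A^T\lambda,N(x,X))\le\varepsilon$ for some unit vector $\lambda\in K^*$.*

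*Proof.* Fix $e\in\operatorname{int}K$. The point $x$ is a local minimizer on $X$ of
$$\max\{\langle\lambda,\varphi(\cdot)-\varphi(x)\rangle\mid\lambda\in K^*,\ \langle\lambda,e\rangle=1\}.$$
The chain and sum rules give a nonzero $\lambda\in K^*$ with $0\in\partial\langle\lambda,\varphi\rangle(x)+N(x,X)$. Normalize $\lambda$ and use $\partial\langle\lambda,\varphi\rangle(x)\subset A^T\lambda+\varepsilon\mathbb B$. □

## 3 Sensitivity of the efficient point map

We first derive from (N) a uniform bound on trade-offs. The bound is a locally uniform version of super efficiency [5] and corresponds to the uniform efficiency assumed in [15].

**Proposition 3.1.** *Assume* (A0), (A1) *and* (N). *Then there is $\kappa>0$ such that*
$$\|y-y'\|\le\kappa\operatorname{dist}(y-y',K)\tag{8}$$
*for all $(p,y)\in\operatorname{gph}\mathcal F$ near $\bar w$ and all $y'\in F(p)$.*

*Proof.* Otherwise there are $(p_k,y_k)\to\bar w$ in $\operatorname{gph}\mathcal F$ and $y_k'\in F(p_k)$ with $r_k:=\|y_k-y_k'\|>0$ and $\operatorname{dist}(y_k-y_k',K)=o(r_k)$. The $r_k$ are bounded, so Lemma 2.1(ii) gives $r_k\to0$. It also gives $y_k=f(p_k,x_k)$ with $x_k\in C(p_k)$ and $x_k\to\bar x$.

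Passing to a subsequence, we find a unit vector $c_0\in K$ and $\varepsilon_k\to0^+$ with $\|y_k-y_k'-r_kc_0\|\le\varepsilon_k^2r_k$. Let $(\alpha_k,\hat x_k,c_k)$ minimize the coercive function
$$\|f(p_k,x)+c-y_k+\alpha c_0\|+\varepsilon_k(\alpha-r_k)^2/r_k$$
over $(\alpha,x,c)\in\mathbb R\times C(p_k)\times K$. The minimum is at most $\varepsilon_k^2r_k$. Hence $\alpha_k/r_k\to1$ and
$$q_k:=f(p_k,\hat x_k)+c_k-y_k+\alpha_kc_0=o(r_k).$$
Lemma 2.1(ii) gives $\hat x_k\to\bar x$. For large $k$ we have $c_k+\alpha_kc_0\in K\setminus\{0\}$, so efficiency of $y_k$ forces $q_k\ne0$.

Put $\lambda_k=q_k/\|q_k\|$, and assume that $\lambda_k\to\lambda$. Optimality in $c$ and in $\alpha$ gives
$$\lambda_k\in K^*,\qquad\langle\lambda_k,c_k\rangle=0,\qquad\langle\lambda_k,c_0\rangle=-2\varepsilon_k(\alpha_k-r_k)/r_k\to0.$$
Thus $\lambda$ is a unit vector in $\operatorname{bd}K^*$. Optimality in $x$ gives
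$$0\in\partial\langle\lambda_k,f(p_k,\cdot)\rangle(\hat x_k)+N(\hat x_k,C(p_k)).$$
By strict differentiability, there are $v_k\in N(\hat x_k,C(p_k))$ with $v_k\to-A^T\lambda$.

Let $t_k=\|x_k-\hat x_k\|$. We have
$$f(p_k,x_k)-f(p_k,\hat x_k)=c_k+\alpha_kc_0-q_k.$$
Applying $\ell$ shows that the right side has norm at least a fixed positive multiple of $r_k$. Since $f$ is Lipschitz, $r_k=O(t_k)$. Along a subsequence, $(x_k-\hat x_k)/t_k$ tends to a unit vector $u$, and
$$Au=\lim\frac{c_k+\alpha_kc_0}{t_k}\in K,\qquad\langle\lambda,Au\rangle=\lim\frac{\alpha_k}{t_k}\langle\lambda_k,c_0\rangle=0.$$
So $u\in P(-A^T\lambda)$, contrary to (N). □

The next result turns any failure of (7) into instability.

**Proposition 3.2.** *Assume* (A0)–(A2), *and suppose that* (7) *fails for some $\lambda\in K^*\setminus\{0\}$. Then there are a flat perturbation $h$ and sequences $p^j\to\bar p$, $\tau_j\to0$, $\Delta_j\to0^+$ and $x^j\to\bar x$ such that $x^j\in S_h(p^j,\tau_j)$ and*
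$$\operatorname{dist}\big(x^j,S_h(p^j,\tau_j+\Delta_j)\big)\ge4^j\Delta_j.\tag{9}$$
*If $\lambda\in\operatorname{bd}K^*$, we can also arrange that*
$$\operatorname{dist}\big(f(p^j,x^j)+h(\tau_j,x^j),\ \mathcal F_h(p^j,\tau_j+\Delta_j)\big)\ge4^j\Delta_j.\tag{10}$$

*Proof.* Fix $e$ with $e+\mathbb B\subset K$, and scale $\lambda$ so that $\langle\lambda,e\rangle=1$. If $\lambda\in\operatorname{bd}K^*$, choose a unit vector $c_0\in K$ with $\langle\lambda,c_0\rangle=0$. Otherwise put $c_0=0$.

Take the sequences of Definition 2.2 for a vector violating (7), and let $r_k=\|x_k'-x_k\|$. Label the two points $x_k,x_k'$ as $a_k,b_k$ in the order that gives
$$(b_k-a_k)/r_k\to u,\qquad\|u\|=1,\qquad Au\in K,\qquad\langle\lambda,Au\rangle=0.$$
By (6) at $x_k$ and $\langle\lambda,A(x_k-a_k)\rangle=o(r_k)$, every sequence $\tilde x_k\in C(p_k)$ tending to $\bar x$ satisfies
$$\langle\lambda,A\xi_k\rangle\ge-o(1+\|\xi_k\|),\qquad\text{where }\xi_k=(\tilde x_k-a_k)/r_k.\tag{11}$$

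*Step 1: two model objectives.* Fix $\delta\in(0,1/4]$, and let $0<\theta\le\delta^4$. For $\xi\in\mathbb R^n$ put
$$\pi(\xi)=\min\{1,\max\{0,\langle u,\xi\rangle\}\},\qquad d(\xi)=\|\xi-\pi(\xi)u\|,\qquad\eta(\xi)=\max\{0,\pi(\xi)-1+\theta\}.$$
Thus $d$ is the distance to the segment $[0,u]$, and $0\le\eta\le\theta$. Define
$$H_\pm=\delta d\,e+\delta\pi\,c_0\pm\theta\eta\,e,\qquad\Psi_\pm(\xi)=A\xi+H_\pm(\xi).$$
The maps $H_\pm$ vanish at $0$ and have Lipschitz constant at most $(2\|e\|+1)\delta$. Moreover, $\|H_+-H_-\|_\infty\le2\theta^2\|e\|$. Let $X=\{\xi\mid\langle\lambda,A\xi\rangle\ge0\}$ and $\rho=1/(4+4\|A\|)$. We need three properties.

(a) *The only minimizer of $\langle\lambda,\Psi_-\rangle$ on $X$ is $u$.* Indeed,
$$\langle\lambda,\Psi_-(\xi)\rangle=\langle\lambda,A\xi\rangle+\delta d(\xi)-\theta\eta(\xi)\ge-\theta^2 .$$
Equality holds at $u$, and it requires $d(\xi)=0$ and $\pi(\xi)=1$.

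(b) *If $\|\xi-u\|\le\rho\theta$, then $\Psi_+(\xi)-\Psi_+((1-\theta)\xi)\in\operatorname{int}K$.* Replacing $\xi$ by $(1-\theta)\xi$ increases neither $d$ nor $\pi$. Also $\eta(\xi)\ge(1-\rho)\theta$ and $\eta((1-\theta)\xi)\le\rho\theta$, so $\eta$ drops by at least $\theta/2$. The difference therefore lies in
$$K+\theta Au+\theta A(\xi-u)+\tfrac12\theta^2e\ \subset\ K+\tfrac12\theta^2\big(e+\tfrac12\mathbb B\big)\ \subset\ \operatorname{int}K.$$

(c) *If $c_0\ne0$ and $\theta$ is small enough, then $\xi\in X$ and $\|\Psi_+(\xi)-\Psi_-(u)\|\le\theta^{3/2}$ imply $\|\xi-u\|\le\rho\theta$.* Applying $\lambda$ to the difference gives $\delta d(\xi)\le\|\lambda\|\theta^{3/2}$. Next,
$$\Psi_+(\xi)-\Psi_-(u)=-(1-\pi(\xi))(Au+\delta c_0)+O(d(\xi))+O(\theta^2),$$
and $Au+\delta c_0\ne0$ because $K$ is pointed. With $\delta$ fixed, we obtain $\|\xi-u\|\le d(\xi)+1-\pi(\xi)=O(\theta^{3/2})$, which proves (c).

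Fix $\theta$ so small that (c) holds and $\theta^{3/2}\le\rho\theta$.

*Step 2: transfer to the sets $C(p_k)$.* Mollify $H_+$ and $H_-$ with a common kernel of radius $1/k$. The resulting smooth maps $H^k_\pm$ converge uniformly to $H_\pm$. They obey the same bounds on the Lipschitz constants and on the difference. Put
$$h_k^\pm(x)=r_kH_\pm^k\big((x-a_k)/r_k\big),\qquad f_k^\pm=f(p_k,\cdot)+h_k^\pm.$$
If $\tilde x_k\in C(p_k)$ and $\xi_k\to\xi$, then $\xi\in X$ by (11), and strict differentiability gives
$$\big(f_k^\pm(\tilde x_k)-f(p_k,a_k)\big)/r_k\to\Psi_\pm(\xi).\tag{12}$$
We claim that, for either sign and any $\tilde x_k\in C(p_k)$,
$$\operatorname{dist}\big(f(p_k,a_k)-f_k^\pm(\tilde x_k),K\big)=O(r_k)\quad\Longrightarrow\quad(\xi_k)\text{ is bounded}.\tag{13}$$
Indeed, $\operatorname{dist}(h_k^\pm(x),K)=O(r_k)$ uniformly in $x$, so Lemma 2.1(ii) gives $\tilde x_k\to\bar x$. Applying $\lambda$ and (11), we get
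$$O(1)\ge\big\langle\lambda,f_k^\pm(\tilde x_k)-f(p_k,a_k)\big\rangle/r_k\ge\delta d(\xi_k)-o(1+\|\xi_k\|)-O(1).$$
Since $d(\xi)\ge\|\xi\|-1$, the claim follows.

By the argument of Lemma 2.1(i), there is an efficient solution $x_k^-$ for $f_k^-$ on $C(p_k)$ with $f_k^-(x_k^-)\preceq f_k^-(b_k)$. By (13), (12) and (a), we have $(x_k^--a_k)/r_k\to u$.

We show next that, for large $k$, every efficient solution $x$ for $f_k^+$ on $C(p_k)$ satisfies
$$\|x-x_k^-\|>\theta^{3/2}r_k\qquad\text{and, if }c_0\ne0,\qquad\|f_k^+(x)-f_k^-(x_k^-)\|>\theta^{3/2}r_k.\tag{14}$$
Suppose that efficient solutions $x_k^+$ violate one of these inequalities along a subsequence. After a further extraction, $(x_k^+-a_k)/r_k\to\xi$ with $\|\xi-u\|\le\rho\theta$. This is immediate for the first inequality and follows from (13), (12) and (c) for the second. By (5), there are $x_k''\in C(p_k)$ with $(x_k''-a_k)/r_k\to(1-\theta)\xi$. Now (12) and (b) give $f_k^+(x_k^+)-f_k^+(x_k'')\in\operatorname{int}K$ for large $k$. This contradicts efficiency.

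*Step 3: gluing.* For each $j\ge1$, perform Steps 1 and 2 with $\delta=4^{-j}$. Choose $k=k(j)$ so large that (14) holds, $\|H_\pm^k(0)\|\le1$, and
$$\|p_k-\bar p\|+\|a_k-\bar x\|+\|x_k^--\bar x\|+r_k\le\delta.$$
Set $p^j=p_k$, $x^j=x_k^-$, $h^{j,\pm}=h_k^\pm$, $\tau_j=2^{-j}$ and $\Delta_j=\delta\theta^{3/2}r_k$. Then $\Delta_j\le\tau_j/8$. With constants independent of $j$,
$$\|h^{j,\pm}(x)\|=O(4^{-j}(1+\|x\|)),\qquad\|\nabla h^{j,\pm}\|_\infty=O(4^{-j}),\qquad\frac{\|h^{j,+}-h^{j,-}\|_\infty}{\Delta_j}=O(4^{-j}).$$
The last bound uses $\theta^{1/2}\le\delta^2$.

Choose a smooth function $\chi$ supported in $(3/4,5/4)$ and equal to $1$ on $[1,9/8]$. Choose a smooth function $\omega$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$h(\tau,x)=\sum_{j\ge1}\chi\Big(\frac{\tau}{\tau_j}\Big)\Big[h^{j,-}(x)+\omega\Big(\frac{\tau-\tau_j}{\Delta_j}\Big)\big(h^{j,+}(x)-h^{j,-}(x)\big)\Big].$$
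The summands have disjoint supports. For bounded $x$, the $j$th summand is $O(\tau_j^2)$ and its derivative is $O(\tau_j)$. Hence $h$ is a flat perturbation. Finally, $h(\tau_j,\cdot)=h^{j,-}$ and $h(\tau_j+\Delta_j,\cdot)=h^{j,+}$, so (14) gives (9) and (10). □

With $\kappa$ from Proposition 3.1, define the gap function
$$\gamma(p,y)=\max_{y'\in F(p)}\big\{\langle\ell,y-y'\rangle-2\kappa\|\ell\|\operatorname{dist}(y-y',K)\big\}.\tag{15}$$
It is a nonlinear scalarization in the spirit of [11]. We use it as an exact penalty, much as the value function is used in bilevel programming [20]. The main result is the following.

**Theorem 3.1.** *Assume* (A0) *and* (A1).

(i) *If* (N) *holds, then $\operatorname{gph}\mathcal F$ is locally closed at $\bar w$ and $\mathcal F$ has the robust Aubin property. The function $\gamma$ is Lipschitz near $\bar w$. For every $y^*\in\mathbb R^s$ and every $t>\operatorname{dist}(y^*,K^*)$,*
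$$D^*\mathcal F(\bar w)(y^*)=\{p^*\mid(p^*,-y^*)\in\partial(\iota_{\operatorname{gph}E}+t\gamma)(\bar w)\}.\tag{16}$$
*For every $y^*\in K^*$, including $0$ and the other boundary points,*
$$D^*\mathcal F(\bar w)(y^*)=D^*E(\bar w)(y^*)\subset B^Ty^*+D^*C(\bar z)(A^Ty^*).\tag{17}$$

(ii) *If* (A2) *also holds, then $\mathcal F$ has the robust Aubin property if and only if* (N) *holds.*

*Proof.* We prove (i) in three steps.

*Step 1: the gap function.* Let $w=(p,y)\in\operatorname{gph}\mathcal F$ be near $\bar w$. By (8), the expression in braces in (15) is at most $-\|\ell\|\|y-y'\|$. So $\gamma(w)=0$, and $y'=y$ is the only maximizer.

For arbitrary $w\to\bar w$, the Aubin property of $C$ gives $\liminf\gamma(w)\ge0$. By compactness and (A0), the feasible points realizing the maximum in (15) tend to $\bar x$. The Aubin property of $C$ and the Lipschitz continuity of $f$ then show that $\gamma$ is Lipschitz near $\bar w$, with some constant $L$. The definition also gives
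$$\gamma(p,y+c)\ge\gamma(p,y)+\|c\|\qquad(c\in K).\tag{18}$$

By Lemma 2.1, each $w\in\operatorname{gph}E$ near $\bar w$ can be written as
$$w=\hat w+(0,c),\qquad\hat w\in\operatorname{gph}\mathcal F,\quad c\in K,\tag{19}$$
where $\hat w\to\bar w$ as $w\to\bar w$. By (18), $\|c\|\le\gamma(w)$. Hence $\operatorname{gph}\mathcal F$ coincides near $\bar w$ with $\operatorname{gph}E\cap\{\gamma=0\}$, which is locally closed.

*Step 2: proof of* (16). Let $(p^*,-y^*)$ be a Fréchet normal to $\operatorname{gph}\mathcal F$ at a point $w_0$ near $\bar w$, and let $t\ge\operatorname{dist}(y^*,K^*)$. For $w\in\operatorname{gph}E$ near $w_0$, use (19). Since $\|c\|\le\gamma(w)\le L\|w-w_0\|$, we have $\|\hat w-w_0\|=O(\|w-w_0\|)$. Therefore
$$\langle(p^*,-y^*),w-w_0\rangle=\langle(p^*,-y^*),\hat w-w_0\rangle-\langle y^*,c\rangle\le o(\|w-w_0\|)+t\gamma(w).$$
So $(p^*,-y^*)$ is a Fréchet subgradient of $\iota_{\operatorname{gph}E}+t\gamma$ at $w_0$. Passing to limits proves the inclusion $\subset$ in (16).

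Conversely, let $(p_k^*,-y_k^*)\to(p^*,-y^*)$ be Fréchet subgradients of this function at points $w_k\to\bar w$ of $\operatorname{gph}E$. Write $w_k=\hat w_k+(0,c_k)$ as in (19), and suppose that $c_k\ne0$. For $0<\alpha\le1$, the point $w_k-\alpha(0,c_k)$ lies in $\operatorname{gph}E$. By (18), its gap is at most $\gamma(w_k)-\alpha\|c_k\|$. The subgradient inequality gives $\langle y_k^*,c_k\rangle\le-t\|c_k\|$, and thus $\operatorname{dist}(y_k^*,K^*)\ge t$. This is impossible for large $k$.

Hence $w_k\in\operatorname{gph}\mathcal F$ for large $k$. The function vanishes on $\operatorname{gph}\mathcal F$ near $\bar w$, so $(p_k^*,-y_k^*)$ is a Fréchet normal to that set at $w_k$. This proves (16).

*Step 3: proof of* (17) *and the Aubin property.* Let $y^*\in K^*$ and $p^*\in D^*\mathcal F(\bar w)(y^*)$. By (16) and the sum rule,
$$(p^*,-y^*)\in N(\bar w,\operatorname{gph}E)+tL\mathbb B\qquad\text{for all }t>0 .$$
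So $p^*\in D^*E(\bar w)(y^*)$. For the converse, use (19) and the inclusion $\operatorname{gph}\mathcal F+(0,c)\subset\operatorname{gph}E$. They show that a Fréchet normal to $\operatorname{gph}E$ at $w$ is a Fréchet normal to $\operatorname{gph}\mathcal F$ at $\hat w$. Taking limits gives the equality in (17).

The inclusion in (17) holds for every $y^*\in\mathbb R^s$. Indeed, let $(p_k^*,-y_k^*)\to(p^*,-y^*)$ be Fréchet normals to $\operatorname{gph}E$ at $(p_k,f(z_k)+c_k)\to\bar w$, where $z_k=(p_k,x_k)\in\operatorname{gph}C$ and $c_k\in K$. Then $z_k\to\bar z$ by Lemma 2.1(ii). Test the normal inequality on the points $(p,f(z)+c_k)$ with $z\in\operatorname{gph}C$. This shows that $(p^*-B^Ty^*,-A^Ty^*)$ is an $o(1)$-normal to $\operatorname{gph}C$ at $z_k$, as required.

In particular, $D^*\mathcal F(\bar w)(0)\subset D^*C(\bar z)(0)=\{0\}$, so $\mathcal F$ has the Aubin property. Every flat perturbation of the problem satisfies the same hypotheses. The property is therefore robust.

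For (ii), suppose that (N) fails. Then (10) shows that some $\mathcal F_h$ does not have the Aubin property. □

**Remark 3.1.** By part (ii), under (A0)–(A2) condition (N) is implied by every sufficient condition for the Aubin property of $\mathcal F$ that is invariant under flat perturbations. In this sense it cannot be weakened. For $s=1$ and $K=\mathbb R_+$ it is vacuous, and we recover the familiar Lipschitz continuity of the optimal value.

We now make (N) explicit. Suppose that near $\bar z$
$$\operatorname{gph}C=\{z\mid g_i(z)\le0,\ i\in I\},\qquad I\text{ finite},\quad g_i\in C^1,\quad g_i(\bar z)=0.\tag{20}$$
Derivatives without an argument are evaluated at $\bar z$. A *KKT pair* is a pair $(\lambda,\mu)\in(K^*\setminus\{0\})\times\mathbb R^I_+$ with $A^T\lambda+\nabla_xg^T\mu=0$. For such a pair, consider the implication
$$Au\in K,\quad\nabla_xg_i\,u=0\ \text{ whenever }\mu_i>0\quad\Longrightarrow\quad u=0.\tag{21}$$

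**Corollary 3.1.** *Assume* (A0) *and* (20). *Let $f$ be strictly differentiable at $\bar z$, and let $\operatorname{int}K\ne\emptyset$.*

(i) *Suppose that the Mangasarian–Fromovitz condition in $x$ holds at $\bar z$, and that* (21) *holds for all KKT pairs with $\lambda\in\operatorname{bd}K^*$. Then $\mathcal F$ has the robust Aubin property, and for all $y^*\in\mathbb R^s$,*
$$D^*\mathcal F(\bar w)(y^*)\subset\{B^Ty^*+\nabla_pg^T\mu\mid\mu\in\mathbb R^I,\ A^Ty^*+\nabla_xg^T\mu=0\}.\tag{22}$$

(ii) *Suppose that the gradients $\nabla_xg_i$ are linearly independent. Then $\mathcal F$ has the robust Aubin property if and only if* (21) *holds for all KKT pairs with $\lambda\in\operatorname{bd}K^*$. In that case $D^*\mathcal F(\bar w)(y^*)$ has at most one element for each $y^*$.*

*Proof.* Assumptions (A1) and (A2) hold by Remark 2.1. Let $u\in P(-A^T\lambda)$, with sequences as in Definition 2.2. Write $v_k=\sum_i\mu_i^k\nabla_xg_i(p_k,x_k)$, with nonnegative coefficients supported on the active indices. The constraint qualification bounds $\mu^k$, so along a subsequence $\mu^k\to\mu$, where $(\lambda,\mu)$ is a KKT pair.

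If $\mu_i>0$, then $g_i(p_k,x_k')\le0=g_i(p_k,x_k)$ for large $k$, and hence $\nabla_xg_i\,u\le0$. Since $\sum_i\mu_i\nabla_xg_i\,u=0$, all these inequalities are equalities. Applying (21) to $\pm u$ gives (7), and Theorem 3.1 applies.

To prove (22), note that the maximum in (15) is unchanged if $F(p)$ is replaced by $E(p)$. Let $y'\in F(p)$ be a maximizer at $w=(p,y)$. Then
$$\gamma(p'',y+y''-y')\ge\gamma(w)\qquad\text{for all }(p'',y'')\in\operatorname{gph}E .$$
So each Fréchet subgradient of $-\gamma$ at $w$ is a Fréchet normal to $\operatorname{gph}E$ at $(p,y')$. As $w\to\bar w$ we have $y'\to\bar y$, and therefore $\partial(-\gamma)(\bar w)\subset N(\bar w,\operatorname{gph}E)$.

By (16) and the sum rule, $N(\bar w,\operatorname{gph}\mathcal F)$ lies in the linear span of $N(\bar w,\operatorname{gph}E)$. By Step 3 of the preceding proof, the latter cone lies in the subspace
$$\{(B^Ty^*+\nabla_pg^T\mu,-y^*)\mid A^Ty^*+\nabla_xg^T\mu=0\}.$$
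This gives (22).

For (ii), let $(\lambda,\mu)$ be a KKT pair and $J=\{i\mid\mu_i>0\}$. Let $u$ satisfy $\nabla_xg_i\,u=0$ for $i\in J$. Choose $u_0$ with $\nabla_xg_i\,u_0=0$ for $i\in J$ and $\nabla_xg_i\,u_0<-|\nabla_xg_i\,u|$ for $i\notin J$. The manifold $\{x\mid g_i(\bar p,x)=0,\ i\in J\}$ contains points
$$x_k=\bar x+t_ku_0+o(t_k),\qquad x_k'=\bar x+t_k(u_0+u)+o(t_k),\qquad t_k\downarrow0,$$
and they are feasible for large $k$. Taking $v_k=\sum_i\mu_i\nabla_xg_i(\bar p,x_k)$ shows that $u\in P(-A^T\lambda)$. Thus (7) is equivalent to (21) for the KKT pairs with the given $\lambda$. Theorem 3.1(ii) now gives the equivalence. Linear independence makes $\mu$ in (22) unique. □

**Example 3.1.** Let $K=\mathbb R^2_+$, $C(p)=[-1,1]^2$, $\bar z=0$, and
$$f(p,x)=(x_1,-x_1)+(x_2^4-4px_2)(1,1).$$
Condition (3) fails. All multipliers are positive multiples of $(1,1)\in\operatorname{int}K^*$, so (N) holds and $\mathcal F$ has the robust Aubin property. Condition (N⁺) fails at $u=(0,1)$. Indeed, for small $p$ we have $S(p)=[-1,1]\times\{p^{1/3}\}$, so $S$ does not have the Aubin property.

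**Example 3.2.** Let $K=\mathbb R^2_+$, $C(p)=[-1,1]$, $\bar z=0$, and $f(p,x)=(x^4-4px,-x)$. Condition (N) fails at $\lambda=(1,0)$ and $u=-1$. For small $p>0$ we have $S(p)=[p^{1/3},1]$ and $\operatorname{dist}(0,\mathcal F(p))\ge p^{1/3}$, so $\mathcal F$ does not have the Aubin property.

The objective $(x^2,-x)$ has the same derivative at $\bar z$, and its efficient point map is constant. Thus (N) is not necessary for the Aubin property of a single problem.

## 4 Coderivative of the efficient solution map

We begin with an exact chain rule. It needs neither differentiability of $f$ nor the Aubin property of $C$.

**Proposition 4.1.** *Assume* (A0). *Suppose that there are $\kappa_1>0$ and an open neighborhood $U$ of $\bar z$ such that*
$$\|x-x'\|\le\kappa_1\big(\operatorname{dist}(f(z)-f(z'),K)+\|p-p'\|\big)\tag{23}$$
*for all $z\in U\cap\operatorname{gph}S$ and $z'\in U\cap\operatorname{gph}C$. Then for every $y^*\in\mathbb R^s$,*
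$$D^*\mathcal F(\bar w)(y^*)=\{p^*\mid(p^*,0)\in\partial(\langle y^*,f\rangle+\iota_{\operatorname{gph}S})(\bar z)\}.\tag{24}$$
*If $f$ is strictly differentiable at $\bar z$, the right side equals $B^Ty^*+D^*S(\bar z)(A^Ty^*)$.*

*Proof.* Let $z$ be a limit of points of $\operatorname{gph}S$, sufficiently close to $\bar z$. Then $z$ also satisfies (23). If $x'\in C(p)$ and $f(p,x')\preceq f(z)$, then $(p,x')\in U$ by Lemma 2.1(ii), so $x'=x$. Hence $\operatorname{gph}S$ is locally closed.

By (23) and Lemma 2.1(ii), the map $\Phi(z)=(p,f(z))$ is a bi-Lipschitz homeomorphism from a neighborhood of $\bar z$ in $\operatorname{gph}S$ onto a neighborhood of $\bar w$ in $\operatorname{gph}\mathcal F$. In particular, $\operatorname{gph}\mathcal F$ is locally closed. Moreover,
$$\langle(p^*,-y^*),\Phi(z')-\Phi(z)\rangle=\langle p^*,p'-p\rangle-\langle y^*,f(z')-f(z)\rangle.$$
Let $z_k\to\bar z$ in $\operatorname{gph}S$. The identity shows that $(p^*,-y^*)$ is an $o(1)$-normal to $\operatorname{gph}\mathcal F$ at $\Phi(z_k)$ exactly when $(p^*,0)$ is an $o(1)$-subgradient of $\langle y^*,f\rangle+\iota_{\operatorname{gph}S}$ at $z_k$. This proves (24). The last assertion holds because the sum rule is exact for a strictly differentiable summand. □

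**Remark 4.1.** Condition (3) says that $\|x-x'\|\le\kappa_1\|p-p'\|$ for points of $\operatorname{gph}C$ near $\bar z$. So (23) holds. By Lemma 2.1(ii), the graphs of $S$ and $C$ agree near $\bar z$, and those of $\mathcal F$ and $F$ agree near $\bar w$. Hence (24) holds with $C$ in place of $S$.

The sum rule then recovers the limiting estimate of [18, Theorem 3.1(i)] for Lipschitz $f$. For strictly differentiable $f$, the inclusion (4) is an equality, without the regularity or surjectivity required in [18, Theorem 3.1(iii) and Corollary 3.1].

For multivalued constraints, the role of $C$ is taken by the submap
$$\Sigma(p)=\{x\in C(p)\mid-A^T\lambda\in N(x,C(p))\text{ for some }\lambda\in K^*\setminus\{0\}\}.$$
It depends only on $C$, $K$ and the matrix $A$.

**Theorem 4.1.** *Under* (A0)–(A2), *the following are equivalent.*

(a) *Condition* (N⁺) *holds.*

(b) *The map $S$ has the robust Aubin property.*

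(c) *For each flat perturbation $h$ there is a neighborhood $V$ of $\bar x$ such that $S_h(p,\tau)\cap V=S(p)\cap V$ for all $(p,\tau)$ near $(\bar p,0)$.*

*If they hold, then $\operatorname{gph}S$ and $\operatorname{gph}\Sigma$ agree near $\bar z$, and for all $x^*\in\mathbb R^n$ and $y^*\in\mathbb R^s$,*
$$D^*S(\bar z)(x^*)=D^*\Sigma(\bar z)(x^*),\qquad D^*\mathcal F(\bar w)(y^*)=B^Ty^*+D^*\Sigma(\bar z)(A^Ty^*).\tag{25}$$

*Proof.* If (a) fails, then (9) contradicts both (b) and (c).

Assume (a). Call $(p,x)\in\operatorname{gph}C$ *$\varepsilon$-critical* if $\operatorname{dist}(-A^T\lambda,N(x,C(p)))\le\varepsilon$ for some unit $\lambda\in K^*$. We claim that there are $\varepsilon,\kappa_0>0$ and an open ball $U$ around $\bar z$ such that
$$\|x-x'\|\le\kappa_0\operatorname{dist}(A(x-x'),K)\tag{26}$$
whenever $(p,x)\in U$ is $\varepsilon$-critical and $(p,x')\in U\cap\operatorname{gph}C$.

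Otherwise we obtain sequences as in Definition 2.2, with $v_k\to v=-A^T\lambda$ for a unit $\lambda\in K^*$, and with a unit limit direction $u$ satisfying $-Au\in K$. Then $\langle v,u\rangle\ge0$, while (6) gives $\langle v,u\rangle\le0$. So $u\in P(v)$, contrary to (N⁺).

Shrink $U$ so that $f(p,\cdot)-A$ has Lipschitz constant at most $\min\{\varepsilon,1/(2\kappa_0)\}$ there. For the same points, (26) yields
$$\|x-x'\|\le2\kappa_0\operatorname{dist}(f(p,x)-f(p,x'),K).\tag{27}$$
By (27) and Lemma 2.1(ii), every $\varepsilon$-critical point near $\bar z$ belongs to $\operatorname{gph}S$. Conversely, a point of $\operatorname{gph}S$ near $\bar z$ is $\varepsilon$-critical by Lemma 2.2. By (26), it is then locally efficient for the linear objective $A$. A second application of Lemma 2.2 shows that it is $0$-critical. Thus, near $\bar z$,
$$\operatorname{gph}S=\{\varepsilon\text{-critical points}\}=\operatorname{gph}\Sigma.\tag{28}$$
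A flat perturbation changes neither (N⁺) nor $\Sigma$, so (c) follows.

Given $z\in\operatorname{gph}S$ and $z'\in\operatorname{gph}C$ near $\bar z$, the Aubin property of $C$ provides a point of $C(p)$ within $O(\|p-p'\|)$ of $x'$. Applying (27) to that point gives (23). Proposition 4.1 and (28) now give (25).

It remains to prove (b). Let $z\in\operatorname{gph}S$ be near $\bar z$, and let $p'$ be near $\bar p$. Choose $x''\in C(p')$ with $\|x''-x\|=O(\|p-p'\|)$. Then choose $x'\in S(p')$ with $f(p',x')\preceq f(p',x'')$. By Lemma 2.1(ii), $x'$ is near $\bar x$, and
$$\operatorname{dist}(f(z)-f(p',x'),K)\le\|f(z)-f(p',x'')\|=O(\|p-p'\|).$$
So (23) gives $\|x-x'\|=O(\|p-p'\|)$, with uniform constants. This is the Aubin property of $S$. The same argument applies to every $S_h$. □

**Remark 4.2.** Statement (c) is related to the robust efficient solutions of [10, 21], where a single solution of a fixed problem stays efficient under small changes of the objective. Here the entire local solution map is preserved, and this is equivalent to its robust Aubin property.

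For the system (20), let $\mathcal J$ be the family of sets $J\subset I$ that contain $\{i\mid\mu_i>0\}$ for some KKT pair $(\lambda,\mu)$. Put
$$\mathcal M=\bigcup_{J\in\mathcal J}\big\{\mu\in\mathbb R^I\ \big|\ \mu_i=0\text{ if }i\notin J;\ \ \mu_i\ge0\text{ if }i\in J\text{ and }J\setminus\{i\}\in\mathcal J\big\}.$$

**Corollary 4.1.** *Under the assumptions of Corollary* 3.1(ii), *$S$ has the robust Aubin property if and only if* (21) *holds for every KKT pair. In that case, for all $x^*$ and $y^*$,*
$$D^*S(\bar z)(x^*)=\{\nabla_pg^T\mu\mid\mu\in\mathcal M,\ x^*+\nabla_xg^T\mu=0\},$$
$$D^*\mathcal F(\bar w)(y^*)=\{B^Ty^*+\nabla_pg^T\mu\mid\mu\in\mathcal M,\ A^Ty^*+\nabla_xg^T\mu=0\}.$$

*Proof.* The equivalence follows from Theorem 4.1 and the comparison of (7) with (21) in the proof of Corollary 3.1.

For each $J\in\mathcal J$, fix a KKT pair with $\|\lambda\|=1$ and $\mu$ supported in $J$. This pair shows that feasible points near $\bar z$ with active set $J$ are $\varepsilon$-critical. Conversely, suppose that points of $\operatorname{gph}\Sigma$ with a fixed active set $J$ tend to $\bar z$. Their normalized multipliers have a cluster point, which is a KKT pair supported in $J$. By (28), $\operatorname{gph}S$ therefore agrees near $\bar z$ with $g^{-1}(\Theta)$, where
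$$\Theta=\{\zeta\in\mathbb R^I_-\mid\{i\mid\zeta_i=0\}\in\mathcal J\}.$$

The set $\Theta$ is closed, because $\mathcal J$ is closed under taking supersets. Consider a point of $\Theta$ with zero set $J$. The convex conic hull of the tangent cone there is generated by the coordinate vectors $\pm e_i$ with $i\notin J$, together with the vectors $-e_i$ with $i\in J$ and $J\setminus\{i\}\in\mathcal J$. Taking polars and then limits gives $N(0,\Theta)=\mathcal M$.

Since $\nabla g(\bar z)$ is surjective, $N(\bar z,g^{-1}(\Theta))=\nabla g(\bar z)^TN(0,\Theta)$ by [17, Exercise 6.7]. This gives the first formula, and (25) gives the second. □

**Example 4.1.** Let $K=\mathbb R^2_+$, $f(p,x)=x$, $\bar z=0$, and
$$C(p)=\{x\in[-1,1]^2\mid x_1+x_2\ge p_1,\ x_1-x_2\ge p_2\}.$$
Here $D_*C(\bar z)(0)=\mathbb R^2$, so (3) fails. The KKT pairs are given by $\lambda=(\mu_1+\mu_2,\mu_1-\mu_2)$ with $\mu_1\ge\mu_2\ge0$ and $\mu_1>0$. The line $u_1+u_2=0$ meets $K$ only at $0$, so (21) always holds. Both $S$ and $\mathcal F$ have the robust Aubin property.

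We have $\mathcal J=\{\{1\},\{1,2\}\}$ and $\mathcal M=\mathbb R\times\mathbb R_+$. Hence
$$D^*\mathcal F(0,0)(y^*)=\begin{cases}\big\{\tfrac12(y_1^*+y_2^*,\ y_1^*-y_2^*)\big\},&y_1^*\ge y_2^*,\\[2pt] \emptyset,&y_1^*<y_2^*.\end{cases}$$
At $y^*=(-1,-1)$ this set is $\{(-1,0)\}$, whereas $D^*C(0,0)(y^*)=\emptyset$. So (4) fails, and $C$ must indeed be replaced by $\Sigma$ in (25).

## References

1. Aussel, D., Daniilidis, A., Thibault, L.: Subsmooth sets: functional characterizations and related concepts. Trans. Am. Math. Soc. **357**, 1275–1301 (2005)
2. Bao, N.X.D., Cao, T.H.: Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints. arXiv:2606.28965 (2026)
3. Bednarczuk, E.M.: Upper Hölder continuity of minimal points. J. Convex Anal. **9**, 327–338 (2002)
4. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
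5. Borwein, J.M., Zhuang, D.: Super efficiency in vector optimization. Trans. Am. Math. Soc. **338**, 105–122 (1993)
6. Cánovas, M.J., López, M.A., Mordukhovich, B.S., Parra, J.: Subdifferentials and stability analysis of feasible set and Pareto front mappings in linear multiobjective optimization. arXiv:1907.09985 (2019)
7. Chuong, T.D.: Clarke coderivatives of efficient point multifunctions in parametric vector optimization. Nonlinear Anal. **74**, 273–285 (2011)
8. Chuong, T.D., Yao, J.C.: Coderivatives of efficient point multifunctions in parametric vector optimization. Taiwan. J. Math. **13**, 1671–1693 (2009)
9. Chuong, T.D., Yao, J.C.: Sufficient conditions for pseudo-Lipschitz property in convex semi-infinite vector optimization problems. Nonlinear Anal. **71**, 6312–6322 (2009)
10. Georgiev, P.G., Luc, D.T., Pardalos, P.M.: Robust aspects of solutions in deterministic multiple objective linear programming. Eur. J. Oper. Res. **229**, 29–36 (2013)
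11. Gerth, C., Weidner, P.: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. **67**, 297–320 (1990)
12. Hoff, D., Mehlitz, P.: Notes on the value function approach to multiobjective bilevel optimization. Optimization **73** (2024)
13. Huy, N.Q., Mordukhovich, B.S., Yao, J.C.: Coderivatives of frontier and solution maps in parametric multiobjective optimization. Taiwan. J. Math. **12**, 2083–2111 (2008)
14. Lafhim, L., Zemkoho, A.: Extension of the value function reformulation to multiobjective bilevel optimization. arXiv:2111.07522
15. Luc, D.T., Soleimani-damaneh, M., Zamani, M.: Semi-differentiability of the marginal mapping in vector optimization. SIAM J. Optim. **28**, 1255–1281 (2018)
16. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin (2006)
17. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
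18. Xue, X.: Coderivatives and Aubin property of efficient point and efficient solution set-valued maps in parametric vector optimization. J. Inequal. Appl. **2020**, 231 (2020)
19. Xue, X.W., Li, S.J., Liao, C.M., Yao, J.C.: Sensitivity analysis of parametric vector set-valued optimization problems via coderivatives. Taiwan. J. Math. **15**, 2533–2554 (2011)
20. Ye, J.J., Zhu, D.L.: Optimality conditions for bilevel programming problems. Optimization **33**, 9–27 (1995)
21. Zamani, M., Soleimani-damaneh, M., Kabgani, A.: Robustness in nonsmooth nonlinear multi-objective programming. Eur. J. Oper. Res. **247**, 370–378 (2015)
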